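# Exponential pressure at polynomial cost in a damped hyperelastic shell with a logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Court's hybrid optimal control problem, in which a distributed control maximizes the pressure associated with a constant-volume constraint in damped hyperelasticity. The body is a spherical shell, the control acts in an arbitrary concentric interior shell, and the time horizon is large enough. The strain energy is an isotropic analytic energy plus the barrier $-\mu\log\det F$, with a monotone radial stress. This covers the compressible neo-Hookean and Ciarlet–Geymonat laws. Starting from rest, we construct smooth invertible motions whose pressure reaches the order $e^N$, while every $C^k$ norm of the control is polynomial in $N$. The problem therefore has infinite value for every control cost of polynomial growth in a Sobolev norm. In dimension one we show, by contrast, that the pressure is polynomially bounded for several classical energies with no barrier or a strong one.

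**Keywords:** nonlinear elastodynamics, global injectivity condition, hybrid optimal control, non-existence of optimal controls, viscous shocks.

**AMS classification (2020):** 49J20, 74B20, 74D10, 74H35, 35A10.

## 1. Introduction

When an elastic wall encloses an incompressible fluid, forces acting inside the wall change the pressure of the fluid. Motivated by cardiac mechanics, Court [3] proposed to maximize this pressure, or its variation, at a free time. He obtained first-order necessary conditions, using a wellposedness theory for small data. He also noted that a norm constraint on the control may be needed for the state to exist, and left that constraint aside [3, Section 4].

It is natural to ask whether a sufficiently strong cost could replace the constraint and yield a global maximizer. For large deformations one would then use an energy that blows up as $\det F\to0$, in order to protect invertibility. We show that for the usual logarithmic barrier, in a shell and over a long enough horizon, no polynomial cost is sufficient. The failure occurs along smooth and invertible motions, so a better wellposedness theory would not remove it.

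### 1.1. The state equations

Let $0<r_0<R_0<R_1<r_1$ and $d\in\{1,2,3\}$. We set
$$\Omega=\{r_0<|x|<r_1\},\quad \omega=\{R_0<|x|<R_1\},\quad \Gamma_N=\{|x|=r_0\},\quad \Gamma_D=\{|x|=r_1\}.$$
If $d=1$ we keep only $x>0$. Given $\kappa>0$ and $\sigma(\nabla u)=DW(\mathrm I+\nabla u)$, the system of [3], started from rest, is
$$
\begin{aligned}
\ddot u-\kappa\Delta\dot u-\operatorname{div}\sigma(\nabla u)&=f&&\text{in }\Omega\times(0,T),\\
\kappa\,\partial_n\dot u+\sigma(\nabla u)n+\mathfrak p\operatorname{cof}(\mathrm I+\nabla u)n&=\sigma(0)n&&\text{on }\Gamma_N\times(0,T),\\
\textstyle\int_\Omega\det(\mathrm I+\nabla u)&=|\Omega|&&\text{in }(0,T),\\
u|_{\Gamma_D}=0,\qquad u(0)=\dot u(0)&=0.
\end{aligned}\tag{1}
$$
The load $\sigma(0)n$ vanishes when the reference configuration is stress-free. We make two assumptions on the energy.

**H1.** $W(F)=W_0(F^TF)-\mu\log\det F$, where $\mu>0$ and $W_0$ is isotropic and real-analytic on the symmetric matrices.

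**H2.** $\partial_\lambda^2\,W(\operatorname{diag}(\lambda,\lambda',\dots,\lambda'))>0$ for all $\lambda,\lambda'\in(0,1]$.

Examples are given in Section A.3.

### 1.2. The hybrid optimal control problem

Given a control operator $\xi\mapsto f(\xi)$, a cost $\mathcal C$ and $\varepsilon>0$, we consider
$$\sup_{\xi,\tau}\big(\phi(\tau)-\mathcal C(\xi)\big)\ \text{ subject to (1)},\qquad \phi(\tau)=\mathfrak p(\tau)\ \text{ or }\ \phi(\tau)=\frac{\mathfrak p(\tau+\varepsilon)-\mathfrak p(\tau)}{\varepsilon}.\tag{$\mathcal P$}$$
Our main result is a lower bound on the attainable pressure.

**Theorem 1.1.** *Assume H1–H2, with $\Omega$ and $\omega$ as above. There is $T_0>0$ with the following property. Let $T>t_*\ge T_0$. For every large integer $N$ there are a radial force $f_N\in C^\infty(\overline\Omega\times[0,T])$, supported in $\omega\times[0,T]$, and a smooth solution $(u_N,\mathfrak p_N)$ of (1) such that:*

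1. *$\|f_N\|_{C^k(\overline\Omega\times[0,T])}\le C_kN^{C(k+1)}$ for all $k\ge0$;*
2. *$\mathrm{Id}+u_N(\cdot,t)$ is an orientation-preserving diffeomorphism of $\overline\Omega$ for every $t$, and $|\nabla u_N|\le C$;*
3. *$|\mathfrak p_N(t_*)-\mu e^N|\le C$, and $|\mathfrak p_N(t)|\le C/|t-t_*|$ for $t\ne t_*$.*

*The constants do not depend on $N$.*

**Corollary 1.2.** *In the same setting, let $T>\max(T_0,\varepsilon)$. Let $f(\xi)=\xi$, or let $d\ge2$ and $f(\xi)=\operatorname{div}(\xi(\mathrm I-e_r\otimes e_r))$ with $e_r=x/|x|$. Suppose that $\mathcal C(\xi)\le C(1+\|\xi\|_{C^k})^k$ for some $k$. Then, for both objectives, the value of $(\mathcal P)$ is $+\infty$. This remains true if only smooth controls supported in $\omega$, with smooth invertible states, are admitted.*

For $d=2$, the second operator is the active stress of [3] with circumferential fibers. The corollary covers the cost $\frac\alpha2\|\xi\|_{L^2}^2$ of [3] for every $\alpha$, as well as any power of any Sobolev norm.

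### 1.3. On the choice of the energy and of the control region

Theorem 1.1 does not extend to all energies.

**Proposition 1.3.** *Let $d=1$, and let $W\ge0$ be smooth on $\mathbb R$ or on $(0,\infty)$. Put $\Psi(\lambda)=\int_1^\lambda\sqrt{1+W}$. Suppose that $W''\ge-C$ and $|W'|+|W''|\le C(1+|\Psi|)^k$. Then every smooth solution of (1) satisfies $\sup|\mathfrak p|\le C(1+\|f\|_{L^\infty})^{2k+1}$.*

This applies to the Saint Venant–Kirchhoff and Fung energies, with or without an added barrier $\lambda^{-p}$, $p>2$. Its proof adapts a classical estimate of Kanel' [7], and we include it for comparison.

The positive distance between $\omega$ and $\Gamma_N$ is what makes the question nonlinear. Suppose instead that $\omega$ reaches $\Gamma_N=\{1\}$ in $\Omega=(0,1)$, as in the simulations of [3], and that $f(\xi)=\xi$. Take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. For small $h$, the displacement
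$$u=Lh^3\varphi((t-\tau)/h^2)\,\varphi((1-x)/h)$$
solves (1) with $\mathfrak p(\tau)=\kappa L$ and $\|f\|_{L^2}^2=O(L^2h)$. The viscous stress alone then makes the value infinite for the $L^2$ cost.

Local wellposedness of the state system is studied in [4], and hybrid problems for semilinear parabolic equations in [5]. Optimal controls are known to exist for a static tracking problem in polyconvex elasticity [11]. Antman and Seidman [1] exclude total compression in one dimension by means of a viscosity that becomes singular under compression, which that of (1) does not.

The exponential scale is suggested by the Riemann invariants $v\pm\sqrt\mu\log\lambda$ of an isothermal gas. Extreme compression by shaped pulses [8] and the stagnation of a cold stream through a shock [15] are classical for inviscid gases. We know of no earlier exponential lower bound for a viscous body that starts exactly from rest and is driven only by a smooth interior force.

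### 1.4. Methodology

We prescribe a wall pressure of order $(|t-t_*|+e^{-N})^{-1}$ and solve the unforced equation in the direction of increasing radius. Solving sideways is the idea of the flatness method in control [9, 10]. It gives an exact, slowly collapsing solution, which we call the *core*.

Holding the core in place by a force would be exponentially expensive. We hold it instead by the impact of a thin stream of material, which has polynomial speed and is stopped by a viscous shock. Smooth viscous approximations of shocks are constructed in [6]. Here the residual must also be small against the exponentially small scales of the solution. We achieve this by $N^2$ iterations in spaces of analytic functions, in the spirit of Neishtadt [12]. The control then only has to act where the compression is still polynomial.

Section 2 reduces (1) to a radial equation. The core is built in Section 3, the shock and the stream in Section 4, and the control in Section 5. Section 6 concludes, and auxiliary proofs and examples are in the Appendix.

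## 2. Notation and radial deformations

We take $\kappa/\sqrt\mu$, $\kappa/\mu$ and $\mu$ as units of length, time and stress, so that $\kappa=\mu=1$. Constants $c,C,C_k$ never depend on $N$. We write $X\asymp Y$ when $cY\le X\le CY$.

Let $x+u(x,t)=y(r,t)e_r$ with $r=|x|$, and put $\Phi(\lambda_1,\dots,\lambda_d)=W_0(\operatorname{diag}(\lambda_i^2))$. With the derivatives of $\Phi$ evaluated at $(\lambda,y/r,\dots,y/r)$, define
$$A(r,y,\lambda)=\partial_1\Phi,\qquad G(r,y,\lambda)=\partial_2\Phi-r/y,\qquad \nu=(d-1)/r.$$
If $d=1$ we set $G=0$. The first equation of (1) becomes $f=\mathcal F[y]e_r$, where
$$\lambda=y_r,\qquad P=\frac1\lambda-A-\lambda_t,\qquad \mathcal F[y]=y_{tt}+P_r+\nu\Big(P+\frac{y_t}r+G\Big).\tag{2}$$
Suppose that $y_r>0$, $y(r_0,t)=r_0$ and $y(r_1,t)=r_1$. Then the deformation is a diffeomorphism of $\overline\Omega$, the volume constraint holds, and the condition on $\Gamma_N$ reads
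$$\mathfrak p(t)=P(r_0,t)+A(r_0,r_0,1)-1.\tag{3}$$
The functions $A$ and $G$ are holomorphic near the compact set $\mathcal K=\{r_0\le y\le r\le r_1,\ 0\le\lambda\le1\}$. By H2, $1+\lambda^2A_\lambda>0$ on $\mathcal K$.

## 3. A slowly collapsing solution

Define
$$b(t)=1-2^{1-t_*/t},\qquad a(t)=\big(e^{-2N}+(1-e^{-2N})b(t)^2\big)^{1/2},\qquad \ell(t)=\min\{|t/t_*-1|,1\}+e^{-N}.$$
For $t>0$ we have $0<a\le1$ and $a\asymp\ell$. Moreover $a(t_*)=e^{-N}$.

**Proposition 3.1.** *Given $\delta>0$, there is $T_0$ such that, for $t_*\ge T_0$ and $N\ge1$, the equation $\mathcal F[y^c]=0$ has a smooth solution on $[r_0,r_1]\times[0,\infty)$ with the following properties. Here $\lambda^c$ and $P^c$ are given by (2), and constants may depend on $t_*$.*

*(a) $y^c-r$ vanishes to infinite order at $t=0$. At $r=r_0$ we have $y^c=r_0$ and $P^c=1/a-A(r_0,r_0,a)$.*

*(b) $y^c\le r+\delta$ and $\lambda^c\asymp\ell$. The derivatives of $y^c$ of order $k$ are bounded by $C_k\ell^{-k}$.*

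*(c) For real $t'\ge t_*/2$, $y^c$ is holomorphic where $\operatorname{dist}(r,[r_0,r_1])<c$ and $|t-t'|<c\ell(t')$. There $|y^c-r_0|\le C\ell(t')$, $|\lambda^c|\asymp\ell(t')$ and $|y^c_t|+|\lambda^c_t|\le C$.*

We use a variant of the abstract Cauchy–Kovalevskaya theorem of Nirenberg and Nishida [13, 14]. It is proved in Section A.1.

**Lemma 3.2.** *Let $(X_\rho)_{0<\rho\le1}$ be complex Banach spaces with $X_\rho\subset X_{\rho'}$ and $\|\cdot\|_{\rho'}\le\|\cdot\|_\rho$ for $\rho'<\rho$. Let $\mathcal O\subset\mathbb C$ be a bounded convex open set containing $r_0$. Suppose that, for all $\rho'<\rho$, $\mathcal G$ is holomorphic from $\mathcal O\times\{\|Z\|_\rho<R\}$ to $X_{\rho'}$, with*
$$\|\mathcal G(r,Z)-\mathcal G(r,Z')\|_{\rho'}\le C_0\Big(1+\frac{\sqrt\eta}{\rho-\rho'}\Big)\|Z-Z'\|_\rho,\qquad\|\mathcal G(r,0)\|_1\le C_0\eta.$$
*If $\eta$ is small enough, then $Z_r=\mathcal G(r,Z)$, $Z(r_0)=0$ has a holomorphic solution on $\mathcal O$ with $\|Z\|_{1/2}\le C\eta$. The threshold and $C$ depend only on $C_0$, $R$ and $\mathcal O$.*

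*Proof of Proposition 3.1.* **Step 1: equilibria.** For time-independent $y$, the equation $\mathcal F[y]=0$ reads
$$y_r=\lambda,\qquad\lambda_r=\lambda\,\frac{\nu+\lambda\big(\nu(G-A)-A_r-\lambda A_y\big)}{1+\lambda^2A_\lambda}.$$
Take $y(r_0)=r_0$ and $\lambda(r_0)=a\in[0,1]$. The solution cannot cross $\{\lambda=0\}$. Nor can it cross $\{\lambda=y/r\}$, which is filled by the solutions $y=\text{const}\cdot r$. Hence $0\le\lambda\le y/r\le1$, and the solution stays in $\mathcal K$ up to $r_1$.

This solution is analytic in $(r,a)$ near $[r_0,r_1]\times[0,1]$. On that set $\lambda/a$ is analytic and positive, and $y=r$ when $a=1$. Substituting $a=a(t)$ gives functions $\bar y$, $\bar\lambda$ and $\bar P=1/\bar\lambda-\bar A$. A bar on $A$ or $G$ denotes evaluation at $(r,\bar y,\bar\lambda)$.

**Step 2: spaces.** In the rest of this proof, time is measured in units of $t_*$. Each time derivative in (2) then carries a factor $\eta=1/t_*$. Write $t=t_1+it_2$, evaluate $\ell$ at $t_1$, and put $\ell_*=\min(t_1,\ell)$. For $0<\rho\le2$ let
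$$D_\rho=\{t_1>0,\ |t_2|<c_0\rho\,\ell_*\},\qquad E_\rho=e^{-c_0\rho/t_1}.$$
Let $\mathcal O$ be the complex $c_0$-neighborhood of $[r_0,r_1]$.

Fix $c_0$ small. Since $b'$ is bounded for $|\arg t|\le\pi/4$, and decays exponentially there as $t\to0$, we have on $D_2$
$$a(t)=a(t_1)(1+O(c_0)),\qquad|a-1|\le CE_2,\qquad|a'|\le C\min(t_1,1)E_2.$$
Consequently $\Lambda=\bar\lambda^{-2}+\bar A_\lambda$ satisfies $|\Lambda|\asymp\ell^{-2}$ and $\arg\Lambda=O(c_0)$ on $\mathcal O\times D_2$.

We seek $y=\bar y+z$, $\lambda=\bar\lambda+w$, $P=\bar P+q$ and $v=\eta y_t$, all holomorphic in $D_\rho$. The norms are
$$\|z\|_\rho=\sup\frac{|z|}{E_\rho},\quad\|v\|_\rho=\sup\frac{|v|}{\min(1,t_1/\sqrt\eta)E_\rho},\quad\|q\|_\rho=\sup\frac{\ell|q|}{E_\rho},\quad\|w\|_\rho=\sup\frac{|w|}{\ell E_\rho}.$$
Let $X_\rho$ be the space of triples $Z=(z,v,q)$ of finite norm.

**Step 3: the constitutive law.** The relation between $P$ and $\lambda$ is
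$$\eta w_t+\Lambda w=-q-\eta\bar\lambda_t+\frac{w^2}{\bar\lambda^2(\bar\lambda+w)}-\big(A(r,\bar y+z,\bar\lambda+w)-\bar A-\bar A_\lambda w\big),\qquad w(0)=0.\tag{4}$$
First replace the right-hand side by a given function bounded by $E_\rho/\ell$. The curves $t_1\mapsto t_1+i\vartheta\ell_*(t_1)$ with $|\vartheta|<c_0\rho$ fill $D_\rho$. Along them,
$$\eta\frac{d|w|}{dt_1}\le-c\ell^{-2}|w|+2E_\rho/\ell.$$
For $\eta\le c/4$, the function $(4/c)\ell E_\rho$ is a supersolution. The linear problem is thus solved by an operator that is bounded from the $q$-norm to the $w$-norm, uniformly in $\eta$ and $N$.

In the $q$-norm, the last two terms of (4) are $O(\|z\|_\rho+\|w\|_\rho^2)$. Their Lipschitz constants are $O(1)$ in $z$ and $O(\|z\|_\rho+\|w\|_\rho)$ in $w$. For $\|Z\|_\rho<R$, with $R$ and $\eta$ small, the contraction principle therefore gives a solution $w=w(r,Z)$. It is holomorphic in $(r,Z)$, uniformly Lipschitz in $Z$, and satisfies $\|w\|_\rho\le C(\|Z\|_\rho+\eta)$.

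**Step 4: evolution in $r$.** The remaining equations are
$$z_r=w,\qquad v_r=\eta(\bar\lambda_t+w_t),\qquad q_r=-\eta v_t-\nu\big(q+v/r+G(r,\bar y+z,\bar\lambda+w)-\bar G\big),$$
with $Z(r_0)=0$. They define $\mathcal G$. Only $\eta v_t$ and $\eta w_t$ can lose regularity.

For $t\in D_{\rho'}$, the disc of center $t$ and radius $c(\rho-\rho')\ell_*$ lies in $D_\rho$. On it $E_\rho\le E_{\rho'}(t)$, and the other weights change by bounded factors. Cauchy's estimate bounds $\eta v_t$, in the $q$-norm of index $\rho'$, by $C\sqrt\eta\,\|v\|_\rho/(\rho-\rho')$. For $t_1\ge1/2$ it also gives $|\eta w_t|\le C\eta E_{\rho'}\|w\|_\rho/(\rho-\rho')$.

For $t_1\le1/2$ we read $\eta w_t$ from (4) instead, and use
$$\frac{E_\rho}{\min(1,t_1/\sqrt\eta)}\le\Big(1+\frac{\sqrt\eta}{c_0(\rho-\rho')}\Big)E_{\rho'}.$$
Applied to differences, these bounds give the Lipschitz condition of Lemma 3.2. Applied at $Z=0$ with $(\rho,\rho')=(2,1)$, they give $\|\mathcal G(r,0)\|_1\le C\eta$.

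We obtain a solution with $\|Z\|_{1/2}+\|w\|_{1/2}\le C\eta$. It is real for real arguments, since all the iterations commute with conjugation. The function $v-\eta y_t$ is independent of $r$ and vanishes at $r_0$, so $\mathcal F[y]=0$.

For small $\eta$ we have $|w|\le|\bar\lambda|/2$ and $|z|\le\delta$. Also $|y-r|\le CE_{1/2}$, and $\bar y\le r$ at real points. Properties (a)–(c) follow from these bounds and Cauchy's estimates. ∎

## 4. A viscous shock fed by a fast stream

Fix $t_*\ge T_0$ and $r_*\in(R_0,R_1)$. From now on $N$ is large.

### 4.1. The front

Set
$$M=N^{10},\qquad K=N^{18},\qquad\ell_0=N^{-60},\qquad U(r)=M+K(r-r_*).$$
The particle $r$ will approach the core at speed about $U(r)$ and join it at a time $\theta(r)$, defined by
$$\theta'=Uj,\qquad j(r)=\lambda^c(r,\theta(r)),\qquad\theta(r_*)=t_*.$$
We write $\beta=\theta'$. As long as $U\asymp M$, we have $\theta'\asymp M(|\theta-t_*|+e^{-N})$. Hence $\theta$ reaches $t_*\pm\ell_0$ at points $r_\pm=r_*+O(N/M)$. On $I=[r_-,r_+]$ we indeed have $U\asymp M$, and $ce^{-N}\le j\le C\ell_0$.

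We now use the variables $(r,s)$, where $s=\theta(r)-t$. Until further notice, $\partial_r$ is taken at fixed $s$. The derivatives $\partial_t$ and $\partial_r$ of (2) become $-\partial_s$ and $\partial_r+\beta\partial_s$.

Fix $r_\circ\in I$, and let the subscript $\circ$ denote values at $r_\circ$. Let $\Delta$ be a disc of center $r_\circ$ and radius between $N^{-13}/2$ and $N^{-13}$. Put
$$\Sigma=\{0<|s|<2\ell_0,\ |\arg s|<N^{-3}\},\qquad s_1=10\beta_\circ^2.$$
By Proposition 3.1(c) and Cauchy's existence theorem, $\theta$ extends holomorphically to $|r-r_\circ|<c/M$, with $|j|\le Cj_\circ$ there. So, for $r\in\Delta$ and $|s|\le s_1$,
$$U/U_\circ,\quad j/j_\circ,\quad\beta/\beta_\circ,\quad\lambda^c/j_\circ\quad\text{are all }1+O(N^{-3}).\tag{5}$$
Let $y_0(r)$ and $B_0(r)$ be the values of $y^c$ and $y^c_t-\beta P^c$ at $s=0$. Then
$$y_0'=O(\beta_\circ),\qquad B_0=-U+O(1).\tag{6}$$

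### 4.2. An iteration scheme

Given holomorphic functions $(y,H)$ on $\Delta\times\Sigma$, define $\lambda$ by
$$\beta^2(\lambda_s+1/\lambda)+\lambda=H,\qquad\lambda|_{s=0}=j(1+e^{-N^2}).\tag{7}$$
Then, with $A$ and $G$ evaluated at $(r,y,\lambda)$, set
$$
\begin{aligned}
Q&=\lambda-j+\int_0^s(1/\lambda-A), &B&=B_0+Q_r+\nu\Big(Q-\frac{y-y_0}r+\int_0^sG\Big),\\
\tilde y&=y_0-\int_0^sB-\beta Q, &\tilde H&=\tilde y_r-\beta B+\beta^2A.
\end{aligned}\tag{8}
$$
These formulas come from integrating $\mathcal F[y]=0$, which now reads
$$(y_t-\beta P)_s=P_r+\nu(P-y_s/r+G).\tag{9}$$
In particular, inserting $(y^c,\lambda^c)$ in (8) gives $Q_s=P^c$ and $B=y^c_t-\beta P^c$. It returns $\tilde y=y^c$ and $\tilde H=H^c$, where $H^c=\beta^2(\lambda^c_s+1/\lambda^c)+\lambda^c$.

We measure errors against two real profiles, which are functions of $\varsigma=|s|$. The stream is described by $h=U_\circ^2j_\circ+K\varsigma$. The shock is described by the solution of
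$$m'=m\Big(\frac1{j_\circ(j_\circ+m)}-\frac1{\beta_\circ^2}\Big),\qquad m(0)=j_\circ e^{-N^2},$$
which increases to $m_\infty=(U_\circ^2-1)j_\circ$. While $m\le j_\circ$ we have $m'/m\ge1/(3j_\circ^2)$. Afterwards $m'\ge(m_\infty-m)/(2\beta_\circ^2)$. Therefore
$$m\le j_\circ e^{\varsigma/j_\circ^2-N^2},\qquad m\ge j_\circ\ \text{ for }\varsigma\ge3N^2j_\circ^2,\qquad m(s_1)\ge0.99\,U_\circ^2j_\circ.\tag{10}$$
With $\gamma=\frac1{j_\circ(j_\circ+m)}+\frac1{\beta_\circ^2}$, we also have
$$\int_0^{s_1}\gamma=\log\frac{m(s_1)}{m(0)}+20\le CN^2.\tag{11}$$

Let $\varpi=m$ for $\varsigma\le s_1$ and $\varpi=h$ for $\varsigma>s_1$. This weight is increasing and is $O(N^{-40})$. We call $(y,H)$ *admissible* on $\Delta$ if
$$|y-y^c|+|H-H^c|\le m/N\quad(\varsigma\le s_1),\qquad|y-y_0|+|H-h|\le h/N\quad(\varsigma>s_1).$$

### 4.3. Estimates

**Lemma 4.1.** *For an admissible pair, (7) has a holomorphic solution on $\Delta\times\Sigma$, and*
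$$|\lambda-\lambda^c-m|\le m/4\quad(\varsigma\le s_1),\qquad|\lambda-h|\le h/4\quad(\varsigma>s_1).\tag{12}$$
*For two admissible pairs, $|H_1-H_2|\le L\varpi$ implies $|\lambda_1-\lambda_2|\le CL\varpi$.*

*Proof.* We work on a ray $s=\varsigma e^{i\vartheta}$. For any two functions $\lambda_1,\lambda_2$ satisfying (12), consider the linear equation
$$\frac{dX}{d\varsigma}=e^{i\vartheta}\Big(\frac1{\lambda_1\lambda_2}-\frac1{\beta^2}\Big)X+S.\tag{13}$$
For $\varsigma\le s_1$, (5) and (12) give $|\lambda_1\lambda_2|\ge(1-CN^{-3})j_\circ(j_\circ+m)$. The real part of the coefficient in (13) is then at most $m'/m+CN^{-3}\gamma$. For $\varsigma>s_1$ it is at most $-1/(2\beta_\circ^2)$, because $h\ge U_\circ\beta_\circ$. Using (11), we obtain
$$\frac{|X|}m\le C\Big(\frac{|X(0)|}{m(0)}+\int_0^\varsigma\frac{|S|}m\Big)\quad(\varsigma\le s_1),\qquad|X|\le|X(s_1)|+2\beta_\circ^2\sup_{[s_1,\varsigma]}|S|\quad(\varsigma>s_1).\tag{14}$$

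We prove (12) by continuity. For $\varsigma\le s_1$, the function $X=\lambda-\lambda^c-m$ solves (13) with $\lambda_1=\lambda$, $\lambda_2=\lambda^c+m$ and
$$S=e^{i\vartheta}\Big(\frac{H-H^c}{\beta^2}+\frac m{\lambda^c(\lambda^c+m)}-\frac m{\beta^2}\Big)-m'.$$
By (5), $|S|\le Cm(N^{-1}\beta_\circ^{-2}+N^{-3}\gamma)$ and $|X(0)|\le CN^{-3}m(0)$. Thus $|X|\le Cm/N$. By (10), $|\lambda-h|\le h/50$ at $\varsigma=s_1$.

For $\varsigma>s_1$, the function $X=\lambda-h$ solves (13) with $\lambda_1=\lambda$, $\lambda_2=h$ and
$$S=e^{i\vartheta}\big((H-h)/\beta^2-1/h\big)-K=O\big(h/(N\beta_\circ^2)\big).$$
Thus $|X|\le h/50+Ch/N$.

Both bounds improve (12) strictly, so the solution exists on the whole ray. It is holomorphic near $s=0$ by Picard iteration, and then everywhere by continuation along rays. The last assertion is (14) for $X=\lambda_1-\lambda_2$, with $S=e^{i\vartheta}(H_1-H_2)/\beta^2$. ∎

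**Lemma 4.2.** *Let $\Delta'$ be obtained by decreasing the radius of $\Delta$ by $N^{-15}/2$. The map $(y,H)\mapsto(\tilde y,\tilde H)$ sends admissible pairs on $\Delta$ to admissible pairs on $\Delta'$. Its Lipschitz constant for the norm $\sup(|y|+|H|)/\varpi$ is $O(N^{-5})$.*

*Proof.* Each of the two $r$-derivatives in (8) costs a factor $CN^{15}$, by Cauchy's estimate. The arguments of $A$ and $G$ stay close to $(r_*,r_0,0)\in\mathcal K$. We will use
$$\varsigma\le N^{-18}h,\qquad\beta_\circ\le CN^{-10}h,\qquad\int_0^{2\ell_0}\frac{d\varsigma}h\le\frac{CN}K=CN^{-17}.\tag{15}$$

*Differences.* Consider two inputs $(y_i,\lambda_i)$ of (8), and let brackets denote differences. Suppose that $|[y]|+|[\lambda]|\le L\varpi$.

For $\varsigma\le s_1$ we have $|\lambda_i|\ge j_\circ/2$, $s_1/j_\circ^2\le CN^{20}$ and $\beta_\circ\le CN^{-50}$. Successively,
$$|[Q]|\le CN^{20}Lm,\quad|[B]|\le CN^{35}Lm,\quad|[\tilde y]|\le CN^{-30}Lm,\quad|[\tilde H]|\le CN^{-15}Lm.\tag{16}$$
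For $\varsigma>s_1$ we have $|\lambda_i|\ge h/2$. By (15) and (16), $|[Q]|\le CN^{-17}L$ and $|[B]|\le CN^{-2}L$ on the whole ray. Hence, for $\varsigma>s_1$,
$$|[\tilde y]|\le CL(N^{-2}\varsigma+N^{-17}\beta_\circ)\le CN^{-20}Lh,\qquad|[\tilde H]|\le CN^{-5}Lh.$$
Together with Lemma 4.1, this proves the Lipschitz bound.

*Admissibility.* For $\varsigma\le s_1$, apply (16) with $(y^c,\lambda^c)$ as the second input and $L=2$.

Next, (6), (12) and (15) give $Q=O(N^{-17})$ and $B=-U+O(1)$ on the whole ray. So $\tilde y=y_0+U(r)s+O(N^{-18}h)$. For $\varsigma>s_1$ it follows that $|\tilde y-y_0|\le CN^{-8}h$ and
$$\tilde H=Ks+\beta U+O(N^{-3}h)=h+O(N^{-3}h).\qquad∎$$

**Lemma 4.3.** *There is an admissible pair given by a formula that does not involve $r_\circ$.*

*Proof.* Put $\zeta=(s/\beta^2)^{N^2}$ and $\hat s=s/(1+\zeta)$, and take
$$y=y^c(r,\hat s),\qquad H=H^c(r,\hat s)+K(s-\hat s).$$
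Since $\arg\zeta=O(1/N)$, we have $|1+\zeta|\ge\max(1,|\zeta|)$. Hence $|\hat s|\le|\beta|^2$ and $|s-\hat s|\le\varsigma\min(1,|\zeta|)$.

We claim that $\min(1,|\zeta|)\le m/j_\circ$. For $\varsigma\le\beta_\circ^2/3$ this holds because $|\zeta|\le e^{-N^2}$. For larger $\varsigma$ it follows from (10).

Proposition 3.1(c) gives $|y^c_s|+|H^c_s|\le CM^2$ on the disc $|s|\le s_1$. So, for $\varsigma\le s_1$,
$$|y-y^c|+|H-H^c|\le CM^2s_1m/j_\circ\le CN^{-20}m.$$
For $\varsigma>s_1$ we have $y-y_0=O(\beta_\circ^2)$ and, by (5), $H=h+O(N^{-3}h)$. ∎

### 4.4. The approximate solution

We call a function *negligible* if, for every $k$, its derivatives of order $k$ are $O(e^{C_kN-N^2})$. Define $r'\in I$ by $\theta(r')=t_*+3\ell_0/4$, so that $r_+-r'\ge c/M$. In the original variables $(r,t)$, let
$$\mathcal R=[r_0,r_+]\times\{|t-t_*|\le\ell_0/2\},\qquad\mathcal B=[r_0,r')\times\{|t-t_*|<\ell_0/4\}.$$

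**Proposition 4.4.** *There is a smooth real function $y^*(r,t)$ on $\mathcal R$, equal to $y^c$ for $r\le r_-$, such that $0<y^*_r\le1$ and $\mathcal F[y^*]$ is negligible. On $\mathcal R\setminus\mathcal B$ we have $y^*_r\ge c\ell_0$, and the derivatives of $y^*$ of order $k$ are bounded by $C_kN^{Ck}$. In this statement, $y^*_r$ is taken at fixed $t$.*

*Proof.* Start from Lemma 4.3 on the disc of radius $N^{-13}$, and apply Lemma 4.2 $N^2$ times. Let $(y,H)$ and $(\tilde y,\tilde H)$ be the last two iterates. On the disc of radius $N^{-13}/2$,
$$|\tilde y-y|+|\tilde H-H|\le e^{-N^2}.$$
The formulas do not involve $r_\circ$, so the functions obtained on overlapping discs agree. They are real for real arguments.

*The residual.* For $r\in I$ and $e^{-3N}\le s\le3\ell_0/2$, Cauchy's estimates lose at most $e^{CN}$ per derivative. Hence $\tilde y-y$ and $\tilde H-H$ are negligible there.

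Put $P=Q_s=\lambda_s+1/\lambda-A$. By (7) and (8), the velocity of $\tilde y$ is $-\tilde y_s=B+\beta P$, and its radial stretch is
$$\tilde y_r+\beta\tilde y_s=\tilde H-\beta^2(A+P)=\lambda+(\tilde H-H).\tag{17}$$
Since $\lambda\ge ce^{-N}$, the stress that (2) associates with $\tilde y$ differs negligibly from $P$. Also $B_s=P_r+\nu(P-y_s/r+G)$ by (8). Comparing with (9), we see that $\mathcal F[\tilde y]$ is negligible.

*Joining the core.* Admissibility and (10) give $|\tilde y-y^c|\le e^{1-N^2}$ for $|s|\le j_\circ^2$. Therefore
$$\tilde y-y^c\ \text{ is negligible for }\ e^{-3N}\le s\le j(r)^2/2.\tag{18}$$
Note that $j^2\ge ce^{-2N}$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$y^*=y^c+\chi(e^{3N}s)(\tilde y-y^c)\quad\text{for }r\in I,\qquad y^*=y^c\quad\text{for }r\le r_-.$$
In $\mathcal R$ we have $s\le3\ell_0/2$, and $s<0$ near $r=r_-$. So $y^*$ is smooth, and $\mathcal F[y^*]$ is negligible by (18).

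*Bounds.* For $s\ge0$, (12), (17) and (18) show that the stretch of $y^*$ lies between $c(j+s)$ and $1$. Moreover $j+s\ge c\ell(t)$, and $s\ge\ell_0/4$ when $r\ge r'$. For $s\le0$ we use Proposition 3.1(b). This proves the bounds on the stretch.

Where $s\ge\ell_0^3$, Cauchy's estimates give polynomial bounds for the derivatives of $y^*=\tilde y$. At all other points of $\mathcal R\setminus\mathcal B$ we have $|t-t_*|\ge\ell_0/4$, so $y^c$ has such bounds. There, either $y^*=y^c$, or $0<s<\ell_0^3$. In the second case $j\ge c\ell_0$, and (18) applies. ∎

## 5. Construction of the control

*Proof of Theorem 1.1.* We work in the variables $(r,t)$. Fix $r_*\in(R_0,R_1)$ and a nonnegative $\psi\in C_c^\infty(r_*,R_1)$ with $\int\psi=1$. Let $T_0$ be given by Proposition 3.1 for $\delta=1/(2\sup\psi)$. For large $N$ we have $R_0<r_-<r_+<\min\operatorname{supp}\psi$.

Let $\chi_1(t)\in[0,1]$ be a cut-off equal to $1$ for $|t-t_*|\le\ell_0/4$ and supported in $|t-t_*|<\ell_0/2$. Let $\chi_2(r)$ increase from $0$ for $r\le r'$ to $1$ for $r\ge r_+$. Their derivatives of order $k$ can be taken $O(N^{Ck})$. On $[r_0,r_+]\times[0,T]$ set
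$$Y=y^c+\chi_1(y^*-y^c).$$
Then $0<Y_r\le C$ and $r_0\le Y\le r+\delta$. Outside $\mathcal B$ we have $Y_r\ge c\ell_0$, and the derivatives of $Y$ of order $k$ are $O(N^{Ck})$.

We connect $Y$ to the identity by
$$y(r,t)=r+\int_{r_0}^r\big((1-\chi_2)(Y_r-1)+\Theta(t)\psi\big),\qquad\Theta(t)=\int_{r'}^{r_+}\chi_2'\,(r-Y)\,dr.$$
Then $y=Y$ for $r\le r'$. An integration by parts shows that $y=r$ to the right of $\operatorname{supp}\psi$. Since $-\delta\le\Theta\le r_1$, the stretch
$$y_r=(1-\chi_2)Y_r+\chi_2+\Theta\psi$$
is positive and bounded, and it is at least $c\ell_0$ outside $\mathcal B$. This proves assertion 2. Also $y-r$ vanishes to infinite order at $t=0$.

Define $u_N=(y-r)e_r$ and $f_N=\mathcal F[y]e_r$, and define $\mathfrak p_N$ by (3). Then (1) holds. The force vanishes for $r\le r_-$, where $y=y^c$, and to the right of $\operatorname{supp}\psi$. So it is supported in $\omega\times[0,T]$.

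On $\mathcal B$ the force is negligible. Outside $\mathcal B$, $y$ depends only on the values of $Y$ outside $\mathcal B$, so its derivatives of order $k$ are $O(N^{C(k+1)})$. As $1/y_r\le CN^{60}$ there, (2) gives assertion 1.

Finally, (3) and Proposition 3.1(a) give $\mathfrak p_N=1/a+O(1)$. In the original units this is assertion 3. ∎

*Proof of Corollary 1.2.* For radial $\xi$ we have $\operatorname{div}(\xi(\mathrm I-e_r\otimes e_r))=-\nu\xi e_r$. For either operator, then, $f_N=f(\xi_N)$ with $\mathcal C(\xi_N)\le CN^C$. Choose $t_*\in(\max(T_0,\varepsilon),T)$. Take $\tau=t_*$ for the first objective and $\tau=t_*-\varepsilon$ for the second. The payoff is at least $ce^N-CN^C$, which tends to $+\infty$. ∎

**Remark 1.** The exponential order of the compression cannot be improved among radial motions. Suppose that $W_0(F^TF)$ is bounded below. For a smooth invertible radial solution, the energy inequality and the volume constraint give
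$$\int_\Omega(\det F-1-\log\det F)\le C(1+\|f\|_{L^2}^2).$$
By Jensen's inequality, the layer $\{r_0<|x|<R_0\}$ keeps a volume of at least $\exp(-C(1+\|f\|_{L^2}^2))$. In our construction its volume at time $t_*$ is $O(e^{-N})$, with $\|f_N\|_{L^2}\le CN^C$. The two bounds differ only in the power of $\|f\|_{L^2}$.

## 6. Conclusion

Under H1–H2, in a shell and for a long enough horizon, the necessary conditions of [3] cannot be complemented by the existence of a global maximizer for any control cost of polynomial growth in a $C^k$ norm. Their use for local maximizers among small controls is not affected. A global theory needs constraints, a cost of faster growth, or a different energy. Proposition 1.3 shows that, in dimension one, a strong barrier together with a suitable polynomial cost gives a finite value over smooth solutions.

We have not treated short horizons, domains without symmetry, or barriers $(\det F)^{-p}$ with $0<p\le2$. We also prove no upper bound on the pressure itself for the logarithmic barrier.

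## Appendix A

### A.1. Proof of Lemma 3.2

After an affine change of $r$, we may assume that $r_0=0$ and that $\mathcal O$ lies in the unit disc. Multiply $\|\cdot\|_\rho$ by $e^{L\rho}$. The Lipschitz constant becomes at most $C_0(1/L+\sqrt\eta)/(\rho-\rho')$. For $L$ large and $\eta$ small, this is at most $1/(64(\rho-\rho'))$.

Let $Z_0=0$ and $Z_{k+1}(r)=\int_0^r\mathcal G(\cdot,Z_k)$. Put
$$d_k(r,\rho)=\tfrac34+2^{-k-2}-\rho-\tfrac14|r|,\qquad\epsilon_k=\sup_{d_k>0}d_k\,\|Z_{k+1}-Z_k\|_\rho.$$
Then $\epsilon_0\le C_0e^L\eta$, which is less than $R/16$ for small $\eta$.

Suppose that $\epsilon_i\le4^{-i}\epsilon_0$ for $i\le k$. Where $d_{k+1}>0$ we have $d_i\ge2^{-i-3}$ for $i\le k$. There $Z_k$ and $Z_{k+1}$ have norm at most $16\epsilon_0<R$. At each point of the segment $[0,r]$, apply the Lipschitz bound between the indices $\rho$ and $\rho+d_{k+1}/2$. This gives
$$\|Z_{k+2}(r)-Z_{k+1}(r)\|_\rho\le\frac{\epsilon_k}{16}\int_0^{|r|}\frac{dx}{d_{k+1}(x,\rho)^2}\le\frac{\epsilon_k}{4\,d_{k+1}(r,\rho)}.$$
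Hence $\epsilon_{k+1}\le\epsilon_k/4$. Since $d_k(r,1/2)\ge2^{-k-2}$, the iterates converge in $X_{1/2}$, uniformly on $\mathcal O$. The limit is a holomorphic solution of norm at most $16\epsilon_0$. ∎

### A.2. Proof of Proposition 1.3

The constraint forces $u=0$ at both endpoints. Put $v=\dot u$, $\lambda=1+u_x$ and $R=1+\|f\|_{L^\infty}$. We have $(v-\kappa\lambda_x)_t=W'(\lambda)_x+f$. With $L^2(\Omega)$ norms,
$$\frac d{dt}\Big(\tfrac12\|v\|^2+\tfrac12\|v-\kappa\lambda_x\|^2+2\!\int\! W(\lambda)\Big)=-\kappa\|v_x\|^2-\kappa\!\int\! W''\lambda_x^2+\int\! f\,(2v-\kappa\lambda_x).$$
Gronwall's lemma gives $\|\lambda_x\|^2+\int W(\lambda)\le CR^2$. At each time $\lambda$ takes the value $1$ somewhere, so $|\Psi(\lambda)|\le\|\sqrt{1+W}\|\,\|\lambda_x\|\le CR^2$. Thus $|W'(\lambda)|+|W''(\lambda)|\le CR^{2k}$.

It follows that $v_t-\kappa v_{xx}=f+W''\lambda_x$ is $O(R^{2k+1})$ in $L^\infty(0,T;L^2)$. The Dirichlet heat semigroup maps $L^2$ to $W^{1,\infty}$ with norm $O(t^{-3/4})$, so $|v_x|\le CR^{2k+1}$. We conclude from the identity $\mathfrak p=W'(1)-W'(\lambda)-\kappa v_x$ on $\Gamma_N$. ∎

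### A.3. Examples of strain energies

Assumption H2 holds whenever $F\mapsto W_0(F^TF)$ is convex along rank-one lines, because the barrier contributes $\mu/\lambda^2$. So H1–H2 hold for the compressible neo-Hookean energy
$$\tfrac\mu2(|F|^2-d)-\mu\log\det F,$$
and for the Ciarlet–Geymonat energies [2]
$$c_1|F|^2+c_2|\operatorname{cof}F|^2+c_3(\det F)^2-\mu\log\det F,\qquad c_i\ge0.$$
They also hold for the Saint Venant–Kirchhoff and Fung energies after adding the neo-Hookean energy with $\mu$ large enough. Like the Ogden energies with negative exponent listed in [3], these energies are singular at $\det F=0$. They are smooth near the identity, which is the only region that the small-data theory uses.
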